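# From Series to Solutions: When the Itô–Taylor Expansion of a Continuous Environment Converges

Claude

*Autonomous unpublished manuscript*

## Abstract

The state of a continuous-time reinforcement learning agent has a formal Itô–Taylor series, and a recent analysis of neural actor–critic learning identifies the state with its sum. We ask which dynamics make this series converge. For nondegenerate scalar equations with analytic coefficients we obtain the complete list. The series converges on an interval of times if and only if the state is an entire function, of prescribed growth, of the solution of a scalar *linear* stochastic differential equation. For every other such equation it diverges in mean square at every positive time, and almost surely at every time outside a set of Hausdorff dimension zero. With additive noise, only affine drifts are on the list. For randomly initialized tanh policies we show that there is no exceptional time: the series diverges almost surely at each positive time, for every width and every value of the trained weights.

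## 1 Introduction

A reinforcement learning (RL) agent acting in continuous time moves its environment along a diffusion whose drift contains the policy. To follow learning, one must know how this diffusion depends on the weights of the policy. Tiwari, Kotwal and Konidaris (2026) approach this through the Itô–Taylor series. Each term is a polynomial in the weights of their linearized tanh network, and they take the sum of all the terms to be the state.

Truncations of the same series underlie many numerical methods for stochastic differential equations (SDEs). There the order is fixed and the time step tends to zero (Kloeden and Platen, 1992). The infinite series requires the opposite limit. Existing theorems handle it by assuming a growth bound on all the coefficients, which leaves open which equations satisfy the bound. One might expect every analytic equation to qualify for short times, since the Stratonovich series does converge up to a positive stopping time (Ben Arous, 1989).

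We show that convergence instead forces a scalar equation to be linear after a change of variable. The proof has two parts. First, we recover the coefficients of a combination of iterated Itô integrals from a bound that holds only with positive probability. Second, we show that the resulting bounds on words in two differential operators determine the form of the drift. A separate argument at a single time covers tanh policies, in smooth scalar environments and in linear environments of any dimension.

## 2 The Itô–Taylor Series

Consider the SDE in $\mathbb R^d$
$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dw_t,\qquad X_0=x_0, \tag{1}$$
where $w$ is a $d$-dimensional Wiener process and $b,\sigma$ are smooth near $x_0$. Put
$$L^0=b\cdot\nabla+\tfrac12\operatorname{tr}(\sigma\sigma^\top\nabla^2),\qquad L^i=\sum_r\sigma_{ri}\partial_r,\qquad w^0_t=t.$$
For a word $\alpha=i_1\cdots i_k$ in the letters $0,\dots,d$, let
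$$f_\alpha=(L^{i_1}\cdots L^{i_k}\mathrm{id})(x_0),\qquad I_\alpha(t)=\int_{0<t_1<\dots<t_k<t}dw^{i_1}_{t_1}\cdots dw^{i_k}_{t_k}.$$
A word with $n$ nonzero letters and $j$ zeros has *type* $(n,j)$, *length* $|\alpha|=n+j$ and *weight* $\|\alpha\|=n+2j$. The Itô–Taylor series is
$$\sum_{k\ge0}Z_k(t),\qquad Z_k(t)=\sum_{|\alpha|=k}f_\alpha I_\alpha(t). \tag{2}$$
This is the order of summation used by Tiwari et al. (2026). We also write $\widetilde Z_\ell(t)$ for the sum over words of weight $\ell$, and $Z_{n,j}(t)$ for the sum over words of type $(n,j)$.

We use two standard facts throughout. An integral of type $(n,j)$ lies in the $n$th Wiener chaos. By Brownian scaling, the families $(I_\alpha(t))_\alpha$ and $(t^{\|\alpha\|/2}I_\alpha(1))_\alpha$ have the same law.

**Definition 2.1.** A time $t>0$ is *tame* if there are $M,p>0$ such that $\mathbb P(|Z_k(t)|\le M^k)\ge p$ for all $k\ge1$.

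If (2) converges in probability, or on an event of positive probability, then $t$ is tame. If $t$ is not tame, then $\limsup_k|Z_k(t)|^{1/k}=\infty$ almost surely.

## 3 Linearizable Dynamics

Let $d=1$ and $\sigma(x_0)\neq0$. The Lamperti coordinate $x=F(z)$ and the drift $\mu$ in that coordinate are defined by
$$F'=\sigma(F),\qquad F(0)=x_0,\qquad \mu=\Big(\frac b\sigma-\frac{\sigma'}2\Big)\circ F.$$
The operators $L^1$ and $L^0$ become
$$D=\frac d{dz},\qquad L=\tfrac12D^2+\mu D.$$
Thus $f_\alpha=(L_\alpha F)(0)$, where $L_\alpha$ is the word $\alpha$ with $D$ in place of $1$ and $L$ in place of $0$. The series depends only on derivatives at the starting point, so we identify $F$ and $\mu$ with their formal Taylor series at $0$. Note that $F'(0)\ne0$.

**Definition 3.1.** Equation (1) is *linearizable* if $F$ is entire, $|F(z)|\le Ce^{C|z|^2}$ on $\mathbb C$ for some $C$, and one of the following holds with real constants.

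- **Type I:** $\mu(z)=a+cz$.
- **Type II:** $\mu(z)=a+ce^{\lambda z}$ with $c\lambda\ne0$, and $F(z)=G(e^{-\lambda z})$ for an entire function $G$.

To a linearizable equation we attach the process $X^*=F(Y)$ in type I and $X^*=G(V)$ in type II, where
$$dY=(a+cY)\,dt+dw,\qquad Y_0=0,$$
$$dV=\big((\tfrac12\lambda^2-a\lambda)V-c\lambda\big)dt-\lambda V\,dw,\qquad V_0=1.$$
Both equations are linear. If $b$ and $\sigma$ are real analytic on $\mathbb R$, then Itô's formula and analytic continuation show that $X^*$ is the solution of (1).

## 4 Linearized Two-Layer Policies

In the model of Tiwari et al. (2026), the policy of width $n$ is
$$N_W(s)=\frac1{\sqrt n}\sum_{\kappa=1}^nC_\kappa\Big[\tanh(W^0_\kappa\cdot s)+\operatorname{sech}^2(W_\kappa^0\cdot s)\,(W_\kappa-W^0_\kappa)\cdot s\Big].$$
The initialization consists of independent $W^0_\kappa\sim\mathcal N(0,I_d/d)$ and vectors $C_\kappa$ with independent $\mathrm{Unif}(-1,1)$ entries. Training changes only $W$. The state follows
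$$ds_t=\big(g(s_t)+h(s_t)N_W(s_t)\big)dt+\tilde\sigma(s_t)\,dw_t \tag{3}$$
from a fixed $s_0$. The coefficient $\tilde\sigma$ combines exploration noise with environment noise and does not depend on the policy.

## 5 Main Result: Convergence Forces Linearity

Our first theorem answers the question of *which dynamics have a convergent Itô–Taylor series*.

**Theorem 5.1.** *Let $d=1$, let $b,\sigma$ be smooth near $x_0$, and let $\sigma(x_0)\ne0$. The following are equivalent.*

(a) *The set of tame times has positive Hausdorff dimension.*

(b) *For some $t>0$, one of the sequences $(Z_k(t))_k$ and $(\widetilde Z_\ell(t))_\ell$ is bounded in $L^2$.*

(c) *For some $t>0$, $\sup_\alpha|f_\alpha I_\alpha(t)|<\infty$ with positive probability.*

(d) *For all small $t>0$, $\sum_\alpha|f_\alpha|\,\|I_\alpha(t)\|_2<\infty$.*

(e) *Equation (1) is linearizable.*

*In that case, for all small $t$, the series converges to $X_t^*$ almost surely and in $L^2$.*

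If $\sigma$ is constant, then $F$ is affine and type II cannot occur. An analytic drift with additive noise therefore satisfies these conditions exactly when it is affine.

For a non-linearizable equation, Theorem 5.1 allows an exceptional set of tame times of dimension zero. The next result shows that this set is empty whenever $F$ or $\mu$ has a complex singularity.

**Theorem 5.2.** *Under the assumptions of Theorem 5.1, if a single time is tame, then $F$ and $\mu$ are entire.*

**Theorem 5.3.** *Consider (3) in either of the following settings.*

(i) *The state and action are scalar, $g,h,\tilde\sigma$ are smooth near $s_0$, and $h(s_0)\tilde\sigma(s_0)\ne0$.*

(ii) *The dimensions are arbitrary, $g$ is entire (for example linear), $h$ is a nonzero constant matrix, and $\tilde\sigma$ is a constant invertible matrix.*

*For every width and almost every initialization, the following holds for all $W$ and all $t>0$:*
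$$\limsup_{k\to\infty}|Z_k(t)|^{1/k}=\infty\quad\text{almost surely.}$$

### 5.1 Proof Sketch and Interpretation

Each of (a)–(c) bounds combinations of iterated integrals of one type, with probability bounded below. We cut the Wiener path into two pieces and let the length of the first vary. The combination becomes a polynomial in the square root of that length, and its coefficients isolate the words that begin with a run of ones. Appendix B deduces that
$$|L_\gamma F(z)|\le C^{\|\gamma\|+1}\,\|\gamma\|!\;e^{C|z|^2}\qquad\text{for every word }\gamma .$$

The point is that the factor $e^{C|z|^2}$ is the same for all words. If $\omega$ is a Wronskian of three vector fields in the Lie algebra generated by $D$ and $\mu D$, then $\omega^kD$ is a combination of words of length $O(k)$. All powers of $\omega$ then share one growth bound, which forces $\omega$ to be a polynomial. This leaves only polynomial drifts and drifts built from two exponentials. Appendix C reduces those to Definition 3.1, and Appendix D proves the converse.

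At a single time the types cannot be separated by scaling. We separate them by orthogonality instead, which costs a factor $k^{k/2}$ (Lemma A.2). The resulting bound on $j$ applications of $L$ is of order $(j!)^{3/2}$. A pole produces growth of order $(2j)!$, so this bound still excludes singularities. Appendices E and F use this to prove Theorems 5.2 and 5.3.

## 6 Examples

The criterion is checked by computing $F$ and $\mu$. In the table, "diverges" means almost surely.

| Equation | $x_0$ | $F(z)$ | $\mu(z)$ | Series (2) |
|---|---|---|---|---|
| $dX=\frac12X\,dt+\sqrt{1+X^2}\,dw$ | $0$ | $\sinh z$ | $0$ | converges for small $t$ |
| $dX=dt+X\,dw$ | $1$ | $e^z$ | $e^{-z}-\frac12$ | converges for small $t$ |
| $dX=X(1-X)\,dt+X\,dw$ | $1$ | $e^z$ | $\frac12-e^z$ | diverges for a.e. $t$ |
| $dX=-X^3dt+dw$ | $0$ | $z$ | $-z^3$ | diverges for a.e. $t$ |
| $dX=a\,dt+2\sqrt X\,dw$, $a\ne1$ | $1$ | $(1+z)^2$ | $\frac{a-1}{2(1+z)}$ | diverges for every $t>0$ |
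| $dX=\tanh X\,dt+dw$ | $0$ | $z$ | $\tanh z$ | diverges for every $t>0$ |

In the third row $1/X$ solves a linear equation, but $G(v)=1/v$ is not entire. In the last row $L\tanh=0$, so the series of expectations terminates. Divergence therefore cannot always be detected from the mean.

## 7 Related Work

Kloeden and Platen (1992, Sections 5.9–5.10) prove convergence of Itô–Taylor and Stratonovich–Taylor expansions under growth conditions on the coefficient functions. Ben Arous (1989) proves convergence of the Stratonovich series up to a stopping time for analytic vector fields, and Baudoin and Zhang (2012) treat fractional noise. Grouped by weight, the Itô and Stratonovich series coincide. Condition (b) therefore also identifies the nondegenerate scalar equations whose Stratonovich series, so grouped, converges in mean square at a deterministic time.

Abi Jaber, Gérard and Huang (2024) expand linear path-dependent equations in signatures. Abi Jaber, Bastide, Pécheul and Rey (2026) obtain sharp truncation rates when the Stratonovich coefficients are $O((\|\alpha\|!)^{1/2-\varepsilon})$. For the Taylor coefficients of a nondegenerate scalar SDE, that bound implies (d), and hence linearizability. Cont and Khaledian (2026) give a necessary and sufficient condition for mean-square convergence of a different expansion, which has adapted coefficients and does not iterate the time integral. We know of no earlier classification of the equations for which (2) converges.

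Divergence of power series in time for parabolic equations goes back to Kowalevski (1875). See Balser and Loday-Richaud (2009) for variable coefficients and Slobodenyuk (1997) for the Schwinger–DeWitt expansion. Lemma C.3 and Appendix E use the classical device of solving such equations in the space direction. The Wronskian identity in Lemma C.1 is known from the theory of Lie algebras of vector fields (Razmyslov, 1994). Lemma A.1 is a standard Remez-type estimate, and Lemma A.2 builds on Carbery and Wright (2001).

## 8 Discussion

Theorem 5.3 shows that the representation of the state in Section 6.1 and Appendix F.1 of Tiwari et al. (2026) fails, already at initialization and already for linear environments. This does not by itself decide whether their main theorem is true. It does mean that the steps relying on the infinite sum need another argument, for instance one based on the variational equation of the SDE. Expansions of fixed order with a remainder are unaffected.

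Two questions remain open. For non-linearizable equations with entire $F$ and $\mu$, we have not shown that the exceptional set of times is empty. In higher dimensions the list must be longer, since $dX^1=dw^1$, $dX^2=(X^1)^2dt+dw^2$ has additive noise, a non-affine drift and a terminating series.

## References

- E. Abi Jaber, D. Bastide, R. Pécheul and C. Rey. Convergence rates for truncated and discretised signature expansions. arXiv:2611.16087, 2026.
- E. Abi Jaber, L.-A. Gérard and Y. Huang. Path-dependent processes from signatures. arXiv:2407.04956, 2024.
- W. Balser and M. Loday-Richaud. Summability of solutions of the heat equation with inhomogeneous thermal conductivity in two variables. arXiv:0902.4843, 2009.
- F. Baudoin and X. Zhang. Taylor expansion for the solution of a stochastic differential equation driven by fractional Brownian motions. *Electron. J. Probab.* 17, 2012.
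- G. Ben Arous. Flots et séries de Taylor stochastiques. *Probab. Theory Related Fields* 81, 1989.
- A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8, 2001.
- R. Cont and A. Khaledian. A stochastic Taylor expansion for functionals of continuous martingales. arXiv:2612.01315, 2026.
- L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.
- P. E. Kloeden and E. Platen. *Numerical Solution of Stochastic Differential Equations*. Springer, 1992.
- S. Kowalevski. Zur Theorie der partiellen Differentialgleichungen. *J. Reine Angew. Math.* 80, 1875.
- Yu. P. Razmyslov. *Identities of Algebras and Their Representations*. AMS, 1994.
- V. A. Slobodenyuk. On convergence of the Schwinger–DeWitt expansion. arXiv:hep-th/9710143, 1997.
- S. Tiwari, T. Kotwal and G. Konidaris. From ticks to flows: dynamics of neural reinforcement learning in continuous environments. arXiv:2606.04275, 2026.

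## A Polynomials of Random Variables

In the appendices, $C$ denotes a constant that may change from line to line. It never depends on a word, a running index or the point $z$.

**Lemma A.1.** *Let $\xi$ be a real random variable with $\mathbb E\log(1+|\xi|)<\infty$. Suppose that for some $A,\theta>0$ we have $\mathbb P(|\xi-a|\le\varepsilon)\le A\varepsilon^\theta$ for all $a\in\mathbb R$ and $\varepsilon>0$. For each $\eta>0$ there is $C$ such that every polynomial $q=\sum_{i\le k}q_ix^i$ satisfies*
$$\mathbb P\Big(\sum_i|q_i|\le C^k|q(\xi)|\Big)\ge1-\eta .$$

*Proof.* We may assume $q\ne0$. If $z_1,z_2,\dots$ are its roots, then
$$\frac{\sum_i|q_i|}{|q(\xi)|}\le\prod_i\frac{1+|z_i|}{|\xi-z_i|}\le\prod_i(2+|\xi|)\max\big(1,|\xi-\operatorname{Re}z_i|^{-1}\big).$$
The logarithm of each factor on the right is nonnegative, and its expectation is bounded uniformly in $z_i$. Apply Markov's inequality to the sum of the logarithms. ∎

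For the next lemma we use Theorem 8 of Carbery and Wright (2001) in the following form. If $P$ is a polynomial of degree at most $k$ in a standard Gaussian vector of any dimension, then
$$\mathbb E|P|^{1/k}\cdot\mathbb P(|P|\le1)\le C_0, \tag{4}$$
with $C_0$ absolute. Their theorem would give $(Ck)^k$ below, which is too weak for Appendix E.

**Lemma A.2.** *For each $p>0$ there is $C$ with the following property. If $P$ lies in the sum of the Wiener chaoses of order at most $k$, where $k\geq1$, and $\mathbb P(|P|\le1)\ge p$, then $\|P\|_2\le(Ck)^{k/2}$.*

*Proof.* By approximation in $L^2$, we may take $P$ to be a nonzero polynomial on $\mathbb R^N$. Let $x,y,y'$ be independent standard Gaussian vectors, and put $\zeta=y+iy'$. For $u\in\mathbb R^N$ define
$$\psi(u)=\frac1k\,\mathbb E\log|P(u+\zeta)|.$$
The law of $\zeta$ is invariant under multiplication by $e^{i\theta}$, and $z\mapsto\log|P(u+z\zeta)|$ is subharmonic. Hence $|P(u)|\le e^{k\psi(u)}$.

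*The mean of $\psi$.* Write $P(x\cos\theta+y\sin\theta)=e^{-ik\theta}Q(e^{i\theta})$, with $Q$ a polynomial. Circular means of $\log|Q|$ increase with the radius. So the mean of $\log|P(x\cos\theta+y\sin\theta)|$ along $\operatorname{Im}\theta=s>0$ exceeds its mean along $\operatorname{Im}\theta=0$ by at most $ks$.

Take $\sinh s=1$. On that line, $x\cos\theta+y\sin\theta$ has the law of $\sqrt2x+iy$, which is the law of $x+\zeta$. By (4) and Jensen's inequality,
$$\mathbb E\psi(x)\le\tfrac1k\mathbb E\log|P(x)|+s\le\log(C_0/p)+s.$$

*The increments of $\psi$.* Fix $v\in\mathbb R^N$ and condition on the component of $\zeta$ orthogonal to $v$. Then $P(u+\zeta)$ and $P(u+v+\zeta)$ are the values of one polynomial of degree at most $k$ at $\xi$ and $\xi+|v|$, where $\xi$ is a scalar complex Gaussian. The quantity $\mathbb E\log|\xi-a|-\log(1+|a|)$ is bounded in $a\in\mathbb C$. Factoring the polynomial therefore gives
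$$|\psi(u+v)-\psi(u)|\le C+\log(1+|v|).$$

*Conclusion.* Let $m$ be a median of $\psi(x)$, and let $\rho_-$ and $\rho_+$ be the distances from $x$ to $\{\psi\le m\}$ and $\{\psi\ge m\}$. Gaussian concentration gives $\mathbb P(\rho_\pm>r)\le e^{-r^2/2}$. The increment bound gives
$$m-C-\log(1+\rho_+)\le\psi(x)\le m+C+\log(1+\rho_-).$$
Taking expectations on the left shows $m\le C$. The right side then yields $|P(x)|\le C^k(1+\rho_-)^k$, whose $L^2$ norm is at most $(Ck)^{k/2}$. ∎

## B From Probabilities to Coefficients

**Lemma B.1.** *In any dimension, if $A=\sum_{\|\alpha\|=\ell}c_\alpha I_\alpha(1)$, then $|c_\alpha|\le2^{\ell+1}\sqrt{\ell!}\,\|A\|_2$ for each $\alpha$.*

*Proof.* For $\alpha=0^{k_0}i_10^{k_1}\cdots i_n0^{k_n}$ with $i_1,\dots,i_n\ne0$, we have
$$I_\alpha(1)=\int_{0<t_1<\dots<t_n<1}\ \prod_{a=0}^n\frac{\tau_a^{k_a}}{k_a!}\;dw^{i_1}_{t_1}\cdots dw^{i_n}_{t_n},$$
where $\tau_0,\dots,\tau_n$ are the gaps between $0,t_1,\dots,t_n,1$. Different strings $i_1\cdots i_n$ give orthogonal integrals. Fix one string, and let $K(\tau)=\sum c_\alpha\prod_a\tau_a^{k_a}/k_a!$ be its kernel in $A$. This kernel is homogeneous of degree $j=(\ell-n)/2$. Homogeneity and the Itô isometry give
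$$\int_{\mathbb R_+^{n+1}}K^2e^{-\sum_a\tau_a}\,d\tau=\ell!\int_{0<t_1<\dots<t_n<1}K^2\,dt\le\ell!\,\|A\|_2^2.$$
Expand $K$ in products of the orthonormal Laguerre polynomials $\sum_k\binom mk(-\tau)^k/k!$. At most $2^{\ell+1}$ products have total degree at most $j$. In each, the coefficient of $\prod_a\tau_a^{k_a}/k_a!$ has modulus at most $2^j$. The Cauchy–Schwarz inequality finishes the proof. ∎

From here to the end of Appendix D, the dimension is one.

**Lemma B.2.** *For each $p>0$ there is $C$ with the following property. Let $Z=\sum c_\alpha I_\alpha(1)$ be a sum over words of one type, of weight $\ell$, with $\mathbb P(|Z|\le1)\ge p$. Then every word $1^m\gamma$ of that type satisfies*
$$|c_{1^m\gamma}|\le C^{\ell+1}\sqrt{m!}\;\|\gamma\|!\,.$$

*Proof.* Let $w,w'$ be independent Wiener processes on $[0,1]$, with iterated integrals $I_\alpha,I'_\alpha$ at time $1$. Let $r$ be uniform on $(0,1)$ and independent of both. Following $rw_{\cdot/r^2}$ and then $w'$ produces, given $r$, a Wiener process on $[0,1+r^2]$. Splitting each integral at time $r^2$ shows that, for this process,
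$$\sum_\alpha c_\alpha I_\alpha(1+r^2)=\sum_{i=0}^\ell r^iA_i,\qquad A_i=\sum_{\|\epsilon\|=\ell-i}\Big(\sum_\delta c_{\delta\epsilon}I_\delta\Big)I'_\epsilon .$$
By scaling, this sum has modulus at most $2^{\ell/2}$ with probability at least $p$. Apply Lemma A.1 to $r$, conditionally on $w$ and $w'$. It gives $\mathbb P(|A_m|\le C^\ell)\ge p/2$.

Consequently $\mathbb P(|A_m|\le C^\ell\mid w)\ge p/4$ on a set of $w$ of probability at least $p/4$. For such $w$, apply Lemmas A.2 and B.1 to $A_m$ as a function of $w'$. Its weight is $\ell-m=\|\gamma\|$, and its chaos order is no larger. We obtain
$$\Big|\sum_\delta c_{\delta\gamma}I_\delta\Big|\le C^{\ell+1}\|\gamma\|!\,.$$
The word $\gamma$ already contains all the zeros that the type allows, so only $\delta=1^m$ contributes.

Finally, $I_{1^m}=\mathrm{He}_m(w_1)/m!$, where $\mathrm{He}_m$ is the monic Hermite polynomial. Its lowest nonzero coefficient has modulus $(m-1)!!$ or $m!!$, which is at least $2^{-m}\sqrt{m!}$. By Lemma A.1, $|I_{1^m}|\ge C^{-m}/\sqrt{m!}$ with probability at least $1-p/8$. The two events intersect, and the claim follows. ∎

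We will also use the following observation twice.

**Lemma B.3.** *If the series $F$ and $LD^iF$, for all $i\ge0$, converge on a disc centred at $0$, then so does $\mu$.*

*Proof.* Each $\mu D^{i+1}F=LD^iF-\frac12D^{i+2}F$ is holomorphic on the disc. Taking $i=0$ shows that $\mu$ is meromorphic there. At a pole of $\mu$, every derivative of $F$ would vanish, although $F$ is not constant. ∎

**Proposition B.4.** *Under any of (a), (b) and (c), the series $F$ and $\mu$ are entire, and*
$$|L_\gamma F(z)|\le C^{\|\gamma\|+1}\|\gamma\|!\,e^{C|z|^2}\quad\text{for all words }\gamma\text{ and all }z\in\mathbb C, \tag{5}$$
$$|L^kF(0)|+|DL^kF(0)|\le C^{k+1}k!\quad\text{for all }k\ge0. \tag{6}$$

*Proof.* We first show that there are $M,p>0$ with the following property.

> (T) Each term $f_\alpha I_\alpha(1)$ is part of a combination $Z$ of integrals of the same type with $\mathbb P(|Z|\le M^{|\alpha|+1})\ge p$.

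Under (c), take $Z=f_\alpha I_\alpha(1)$ and use scaling.

Under (b), take $Z=Z_{n,j}(1)$. The blocks that make up one $Z_k$, or one $\widetilde Z_\ell$, lie in different chaoses. Orthogonality, scaling and Chebyshev's inequality give (T).

Under (a), write the set of tame times as the union over $i\in\mathbb N$ of
$$T_i=\{t\in[1/i,i]:\ \mathbb P(|Z_k(t)|\le i^k)\ge1/i\text{ for all }k\ge1\}.$$
These sets are compact, by continuity of $Z_k$ and the portmanteau theorem. One of them has positive dimension. Frostman's lemma provides a positive random variable $r$, independent of $w$, with $r^2\in T_i$, that satisfies the hypotheses of Lemma A.1. By scaling,
$$\mathbb P\Big(\Big|\sum_{j=0}^kr^{k+j}Z_{k-j,j}(1)\Big|\le i^k\Big)\ge1/i .$$
Lemma A.1 gives $\sum_j|Z_{k-j,j}(1)|\le C^k$ with probability at least $1/(2i)$. This proves (T).

By (T) and Lemma B.2,
$$|D^mL_\gamma F(0)|\le C^{m+\|\gamma\|+1}\sqrt{m!}\,\|\gamma\|!\,.$$
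Since $\sum_m x^m/\sqrt{m!}\le\sqrt2e^{x^2}$ for $x\ge0$, each $L_\gamma F$ is entire and (5) holds. Lemma B.3 shows that $\mu$ is entire.

For (6), the words $0^k$ and $10^k$ have chaos order at most one. Lemma A.2 bounds the corresponding $\|Z\|_2$ by $C^{k+1}$. Lemma B.1 then bounds the coefficients by $C^{k+1}\sqrt{(2k+1)!}$, which gives (6). ∎

## C Rigidity of the Drift

In this appendix $F$ and $\mu$ are entire, $F'(0)\ne0$, and (5) and (6) hold.

Let $\mathfrak g$ be the complex Lie algebra of functions generated by $1$ and $\mu$ under $[u,v]=uv'-u'v$. It contains every derivative of $\mu$. Because $\mu D=L-\frac12D^2$ and $[uD,vD]=[u,v]D$, each operator $uD$ with $u\in\mathfrak g$ is a noncommutative polynomial in $D$ and $L$.

### C.1 Reduction to Two Families

**Lemma C.1.** *Either $\mu$ is a polynomial, or $\mu=a+ce^{\lambda z}+c'e^{-\lambda z}$ with complex constants and $\lambda\ne0$.*

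*Proof.* Let $\omega=\operatorname{Wr}(u_1,u_2,u_3)$ be the Wronskian of three elements of $\mathfrak g$. For every function $v$,
$$\sum_{\tau\in S_3}\operatorname{sgn}(\tau)\,[u_{\tau(1)},[u_{\tau(2)},[u_{\tau(3)},v]]]=-2\,\omega v. \tag{7}$$
To check this, note that the left side is alternating in the $u_i$ and contains three derivatives in all. Their orders on the $u_i$ must therefore be $0,1,2$, so it is a constant multiple of $\omega v$. For $(u_1,u_2,u_3,v)=(1,z,z^2,1)$ it equals $-4$, while $\omega=2$.

Apply (7) $k$ times, starting from $v=1$. Then $\omega^k\in\mathfrak g$, and $\omega^kD$ is a combination of words of weight at most $Ck$, with coefficients whose moduli sum to at most $C^k$. By (5),
$$|\omega(z)|^k\,|F'(z)|\le k^{Ck}e^{C|z|^2}\qquad(k\ge2).$$
By (5) and Jensen's formula, the mean of $\log^-|F'|$ on $|z|=R$ is at most $CR^2$ for $R\ge2$. Taking $k=\lceil R^2\rceil$, we find that the mean of $\log^+|\omega|$ on that circle is at most $C\log R$. The Poisson inequality gives $|\omega|\le R^C$ on $|z|\le R/2$. So every such Wronskian is a polynomial.

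Now take $\omega=\operatorname{Wr}(1,\mu,\mu')=\mu'\mu'''-(\mu'')^2$.

If $\omega$ is not constant, then $\operatorname{Wr}(1,\omega,\mu)=(\omega')^2(\mu'/\omega')'$ is also a polynomial. The meromorphic function $\mu'/\omega'$ has a rational derivative, so it is rational. Since $\mu$ is entire, $\mu$ is a polynomial.

If $\omega$ is constant and $\mu$ is not, then $(\mu'''/\mu')'=\omega'/(\mu')^2=0$. Hence $\mu'''=\lambda^2\mu'$ for some $\lambda\in\mathbb C$, and the claim follows. ∎

### C.2 Exponential Drifts

**Lemma C.2.** *If $\mu=a+ce^{\lambda z}+c'e^{-\lambda z}$ with $c\lambda\ne0$, then $F(z)=G(e^{-\lambda z})$ for an entire function $G$, and $c'=0$.*

*Proof.* We have $e^{\lambda z}\in\mathfrak g$, because $\mu''+\lambda\mu'=2c\lambda^2e^{\lambda z}$. Put $\zeta=\lambda z$, $\Phi(\zeta)=F(z)$ and $E=-e^\zeta\partial_\zeta$. Then $E$ is a polynomial in $D$ and $L$, so (5) gives
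$$|E^k\Phi(\zeta)|\le k^{Ck}e^{C|\zeta|^2}\qquad(k\ge2). \tag{8}$$
In the local coordinate $v=e^{-\zeta}$ we have $E=\partial_v$.

*Periodicity.* The segment from $\zeta$ to $\zeta+2\pi i$ maps to a closed circle in the $v$-plane. Taylor's formula with integral remainder along that circle reads
$$\Delta(\zeta):=\Phi(\zeta+2\pi i)-\Phi(\zeta)=\frac1{(k-1)!}\oint(e^{-\zeta}-v)^{k-1}E^k\Phi\,dv .$$
By (8), $|\Delta(\zeta)|\le e^{-k\operatorname{Re}\zeta}k^{Ck}e^{C|\zeta|^2}$. On the circle $|\zeta|=R$, use $k=\lceil R^2\rceil$ where $\operatorname{Re}\zeta\ge R/2$, and $k=2$ elsewhere. The mean of $\log|\Delta|$ is then at most $-R^3/6+CR^2\log R$. For a nonzero entire function these means are finite and nondecreasing in $R$. Hence $\Delta\equiv0$, and $\Phi(\zeta)=G(e^{-\zeta})$ for a Laurent series $G=\sum_{m\in\mathbb Z}g_mv^m$ on $\mathbb C\setminus\{0\}$.

*No negative powers.* For $m\ge1$, the coefficient of $v^{-m-k}$ in $G^{(k)}$ has modulus at least $|g_{-m}|$. Cauchy's estimate on $|v|=e^{-R}$ and (8) give
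$$|g_{-m}|\le e^{-Rk}k^{Ck}e^{CR^2}.$$
Taking $k=\lceil R^2\rceil$ and $R\to\infty$ shows that $g_{-m}=0$. So $G$ is entire.

If $c'\ne0$, the same argument with $-\lambda$ shows that $G(1/v)$ is entire too. Then $F$ is constant, which is impossible. ∎

### C.3 Polynomial Drifts

**Lemma C.3.** *If $\mu$ is a polynomial, its degree is at most one.*

*Proof.* Suppose $\mu=\sum_{i\le q}\mu_iz^i$ with $\mu_q\ne0$ and $q\ge2$. For large $k$, define $r>0$ by
$$|\mu_q|\,r^{q+1}=2(24+q)k.$$
For a series $u=\sum u_mz^m$, let $\|u\|_s=\sum_{m\ge s}|u_m|r^m$. We derive incompatible bounds on $\|L^kF\|_0$.

*Upper bound.* Write $L^jF=\sum_mu_{j,m}z^m$. The definition of $L$ gives
$$(m+2)(m+1)u_{j,m+2}=2u_{j+1,m}-2\sum_{e=1}^{q+1}\mu_{e-1}(m+2-e)\,u_{j,m+2-e},$$
where coefficients with a negative index vanish. Let $\theta=\frac12+\frac1{q+1}$, and let $H$ be the constant in (6). We claim that, for a large constant $B$,
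$$|u_{j,m}|\le H^{j+1}B^m\,\Gamma(j+1+m/2)\,(m!)^{-\theta}\quad\text{for all }j,m\ge0 .$$
For $m=0,1$ this follows from (6). For the inductive step, insert the claim into the recursion and divide by the claimed bound for $u_{j,m+2}$. The first term contributes at most $2H/B^2$, since $\theta\le1$. The term with index $e$ contributes at most
$$CB^{-e}(m+2)^{-1-e/2+\theta e}\le C/B,$$
where we used $\Gamma(x)/\Gamma(x+e/2)\le Cx^{-e/2}$ for $x\ge1$. The total is at most $1$ for large $B$, which proves the claim.

Since $\Gamma(j+1+m/2)\le\sqrt{(2j)!\,m!}$, we conclude that
$$\|L^kF\|_0\le C^kk!\sum_m\frac{(Br)^m}{(m!)^{1/(q+1)}}\le C^kk!\,e^{Cr^{q+1}}\le C^kk!\,. \tag{9}$$

*Truncation.* Write $F=\sum F_mz^m$, and let $P$ be its truncation at degree $24k$. By (5), $|F_m|\le C^mm^{-m/2}$ for $m\ge1$. Let $m>24k$. Then $r^{q-1}\le Cm$ and $r\le Cm^{1/3}$. On polynomials of degree at most $m+qk$, the operator $L$ increases $\|\cdot\|_0$ by a factor of at most $Cm^2$. Therefore
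$$\|L^k(F-P)\|_0\le\sum_{m>24k}C^mm^{-m/2+m/3+2k}\le\sum_{m\geq1}C^mm^{-m/12}\le C. \tag{10}$$

*Lower bound.* Let $u$ be a polynomial of degree at most $(24+q)k$, and let $s\ge1$. The terms of $u$ of degree below $s$ do not contribute to $\|Lu\|_{s+q-1}$. Separating $\mu_qz^qD$ from the rest of $L$ gives, for large $k$,
$$\|Lu\|_{s+q-1}\ge\Big(|\mu_q|r^{q-1}-\sum_{i<q}|\mu_i|r^{i-1}-\frac{(24+q)k}{2r^2}\Big)\sum_{m\ge s}m|u_m|r^m\ge\tfrac12|\mu_q|r^{q-1}\,s\,\|u\|_s .$$
Apply this to $u=L^iP$ with $s=1+i(q-1)\ge i+1$, for $i=0,\dots,k-1$. We get
$$\|L^kP\|_0\ge\big(\tfrac12|\mu_q|r^{q-1}\big)^k\,k!\;|F'(0)|\,r .$$
Since $r\to\infty$ with $k$, this contradicts (9) and (10). ∎

## D Proof of Theorem 5.1

Clearly (d) implies (a), (b) and (c).

Assume one of (a), (b) and (c). By Proposition B.4, $F$ has the growth required in Definition 3.1, and Appendix C applies. Lemmas C.1–C.3 show that either $\mu$ is affine, or $\mu=a+ce^{\lambda z}$ with $c\lambda\neq0$ and $F=G(e^{-\lambda z})$ for an entire $G$. The constants are real because $\mu$ has real Taylor coefficients and, in the second case, $\lambda=\mu''/\mu'$. This proves (e).

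Now assume (e). We first bound $L_\alpha F$ for a word of weight $\ell\ge1$.

*Type I.* The operator $L_\alpha$ is a sum of at most $2^\ell$ products of $\ell$ factors, each a multiple of $D$ or multiplication by $\mu$. Use Cauchy's estimate on discs centred at $z$, with radii decreasing from $\sqrt\ell$ in steps of $1/\sqrt\ell$. Each factor costs at most $C(|z|+\sqrt\ell)$. Hence
$$|L_\alpha F(z)|\le C^\ell(|z|+\sqrt\ell)^\ell e^{C(|z|+\sqrt\ell)^2}\le C^\ell\sqrt{\ell!}\;e^{C|z|^2}.$$

*Type II.* The growth of $F$ and Cauchy's estimate give $G=\sum_{m\ge0}g_mv^m$ with $|g_m|\le Ce^{-m^2/C}$. In the variable $v=e^{-\lambda z}$,
$$Dv^m=-\lambda mv^m,\qquad Lv^m=(\tfrac12\lambda^2m^2-a\lambda m)v^m-c\lambda mv^{m-1}.$$
Therefore
$$|L_\alpha G(v)|\le\sum_m|g_m|(Cm)^\ell e^{m\log^+|v|}\le C^\ell\sqrt{\ell!}\;e^{C(\log^+|v|)^2}.$$

The process $Y$ is Gaussian. Variation of constants gives $|V_s|\le C\exp(2|\lambda|\sup_{u\le s}|w_u|)$ for $s\le1$. So there is $t_0>0$, independent of $\alpha$, such that the process $\phi^\alpha_s=L_\alpha F(Y_s)$, or $L_\alpha G(V_s)$ in type II, satisfies $\|\phi^\alpha_s\|_2\le C^\ell\sqrt{\ell!}$ for $s\le t_0$.

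Write $I_\alpha[\phi]$ for the iterated integral with adapted innermost integrand $\phi$. Induction on the word gives
$$\|I_\alpha[\phi](t)\|_2\le\frac{(2t)^{\ell/2}}{\sqrt{\ell!}}\,\sup_{s\le t}\|\phi_s\|_2 .$$
The step for the letter $1$ is the Itô isometry, and the step for $0$ is Minkowski's inequality. At most $2^\ell$ words have weight $\ell$, so taking $\phi\equiv f_\alpha$ proves (d).

Finally, repeated use of Itô's formula gives
$$X^*_t-\sum_{k\le N}Z_k(t)=\sum_{|\alpha|=N+1}I_\alpha[\phi^\alpha](t).$$
The $L^2$ norm of the right side is at most $\sum_{\ell>N}(Ct)^{\ell/2}$. For small $t$ this decays geometrically in $N$, which gives convergence in $L^2$ and almost surely. ∎

## E A Single Tame Time: Proof of Theorem 5.2

Let $t$ be tame, in any dimension. Lemma A.2 gives $\|Z_k(t)\|_2\le(Ck)^{k/2}$. By orthogonality and scaling, the same bound holds for $Z_{n,j}(1)$ with $n+j=k$. Lemma B.1 now gives, for $\alpha$ of type $(n,j)$,
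$$|f_\alpha|\le C^{k}k^{k/2}\sqrt{(n+2j)!}\le C^{k}\,n!\,(j!)^{3/2}\qquad(k\geq1). \tag{11}$$

Return to dimension one, and let $U$ be any of the series $F$ and $LD^iF$, $i\ge0$. By (11),
$$|D^aL^jD^mU(0)|\le C_U\,C^{a+j+m}\,a!\,m!\,(j!)^{3/2},$$
where only $C_U$ depends on $U$. So all the series $U$ converge on a common disc. By Lemma B.3, $\mu$ has a radius of convergence $R>0$.

Define $H_j(z,y)=L_z^j[U(z+y)]$. Its Taylor coefficients at the origin are $D^aL^jD^mU(0)/(a!\,m!)$. Hence, for some $\delta\in(0,R)$ independent of $U$,
$$|H_j(z,y)|\le C_U\,C^{j+1}(j!)^{3/2}\qquad(|z|,|y|\le\delta). \tag{12}$$

On $|z|<R$, put $\Theta(z)=\exp(2\int_0^z\mu)$ and $\varphi(z)=\int_0^z\Theta^{-1}$, and define
$$Ju(z)=2\int_0^z\Theta(v)^{-1}\int_0^v\Theta(v')u(v')\,dv'\,dv .$$
Then $u=u(0)+u'(0)\varphi+JLu$ for holomorphic $u$. On each disc $|z|\le R'<R$ we have $\sup|J^ju|\le K^j\sup|u|/(2j)!$, with $K$ depending on $R'$.

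Iterate the identity $N$ times with $u=U(\cdot+y)$. By (12), the remainder $J^NH_N(\cdot,y)$ tends to zero for $|z|,|y|\le\delta$. Thus
$$U(z+y)=\sum_{j\ge0}\Big(H_j(0,y)\,(J^j1)(z)+\partial_zH_j(0,y)\,(J^j\varphi)(z)\Big).$$
Since $(j!)^{3/2}/(2j)!$ decays faster than any exponential, this series converges locally uniformly on the whole disc $|z|<R$.

So the Taylor series of $U$ at every point $y$ with $|y|\le\delta$ has radius at least $R$. It follows that every $U$ is holomorphic on $|z|<R+\delta$. By Lemma B.3, so is $\mu$. This forces $R=\infty$, and then $F$ is entire as well. ∎

## F Tanh Policies: Proof of Theorem 5.3

### F.1 A Pole That Training Cannot Remove

Almost surely a unique index $\kappa$ maximizes $|W^0_\kappa|$, and $W_\kappa^0\neq0$ and $h(s_0)C_\kappa\ne0$. Let
$$\Pi=\{s\in\mathbb C^d:\ W^0_\kappa\cdot s=i\pi/2\}.$$
This hyperplane is closer to the origin than any polar hyperplane of another neuron, so it differs from all of them.

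If $W_\kappa=W^0_\kappa$, the $\kappa$th summand of $N_W$ has a simple pole along $\Pi$. Otherwise the linear form $(W_\kappa-W^0_\kappa)\cdot s$ does not vanish identically on $\Pi$, because $0\notin\Pi$. The summand then has a double pole at generic points of $\Pi$. Hence $h(s_0)N_W$ has a pole along $\Pi$ for every $W$.

### F.2 Scalar Environments

Let $\mathcal N$ be the real span of the meromorphic functions $\tanh(as)$ and $s\operatorname{sech}^2(as)$, $a\in\mathbb R$. Let $\mathcal N_0$ be the set of policies in $\mathcal N$ for which (3) has a tame time. We claim that the poles of all members of $\mathcal N_0$ lie in one countable set, which depends only on the environment and $s_0$.

This is clear if $\mathcal N_0$ has at most one element. Otherwise fix $N_0\in\mathcal N_0$. The coordinate $F$ does not depend on the policy, and it is entire by Theorem 5.2. Let $\rho$ be the Taylor series of $(h/\tilde\sigma)\circ F$, so that $\rho(0)\ne0$. For $N\in\mathcal N_0$, the difference between the Lamperti drifts of $N$ and $N_0$ is
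$$\rho\cdot\big((N-N_0)\circ F\big),$$
and it is entire by Theorem 5.2.

One choice of $N\ne N_0$ shows that $\rho$ extends to a nonzero meromorphic function on $\mathbb C$. For any $N\in\mathcal N_0$, each pole of $N-N_0$ is then either omitted by $F$ or the image under $F$ of a zero of $\rho$. By Picard's theorem $F$ omits at most one value, and $\rho$ has countably many zeros. This proves the claim.

Almost surely $i\pi/(2W^0_\kappa)$ lies outside that countable set. By F.1, no $N_W$ then belongs to $\mathcal N_0$. This proves (i).

### F.3 Environments of Any Dimension

Use coordinates $s=s_0+\tilde\sigma z$. Then $L^i=\partial_{z_i}$ for $i\geq1$, and $L^0$ is $\frac12\Delta$ plus a first-order term. The coefficients of $L^0$ are holomorphic on the complement $\Omega\subset\mathbb C^d$ of a locally finite union of complex hyperplanes. The set $\Omega$ is connected and contains $0$.

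By F.1, some component $U$ of the drift $L^0\mathrm{id}$ has a pole along a hyperplane $\{\Lambda=0\}$. Here $\Lambda(z)=a\cdot z-a_0$, and $a=\tilde\sigma^\top W_\kappa^0$ is real and nonzero.

Suppose some time is tame. On the connected open set $\Omega_2=\{(z,y):z\in\Omega,\ z+y\in\Omega\}$, define
$$H_j(z,y)=(L^0_z)^j[U(z+y)],\qquad \psi_j=\frac1j\log\frac{|H_j|}{(2j)!}.$$
The functions $\psi_j$ are subharmonic. Cauchy's estimate on nested polydiscs gives $|H_j|\le C^{j+1}(2j)!$ on each compact subset, so they are locally uniformly bounded above.

As in Appendix E, (11) gives the bound (12) near the origin, so $\psi_j\to-\infty$ uniformly there. We use the following theorem (Hörmander, 1983, Theorem 4.1.9). On a connected open set, a sequence of subharmonic functions that is locally uniformly bounded above either tends to $-\infty$ locally uniformly or has a subsequence converging in $L^1_{\rm loc}$. The second case is excluded, so
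$$\psi_j\to-\infty\quad\text{locally uniformly on }\Omega_2. \tag{13}$$

Choose a generic point $y_*$ of $\{\Lambda=0\}$, lying on no other polar hyperplane. Near it, $U=Q/\Lambda^e$ with $e\in\{1,2\}$, $Q$ holomorphic and $Q(y_*)\ne0$. The coefficients of $L^0_z$ are holomorphic near $z=0$. By induction, on a fixed neighbourhood of $(0,y_*)$,
$$H_j(z,y)=\frac{Q_j(z,y)}{\Lambda(z+y)^{e+2j}},\qquad Q_j(0,y_*)=Q(y_*)\Big(\frac{|a|^2}2\Big)^je(e+1)\cdots(e+2j-1),$$
with $Q_j$ holomorphic. The last product is at least $(2j)!$.

Apply the maximum principle to $Q_j$ on a small disc $\{(0,y_*+ua):|u|\le\varepsilon\}$. On its boundary circle, which is a fixed compact subset of $\Omega_2$, we get $\max\psi_j\ge-C$ for all $j\geq1$. This contradicts (13). No time is tame, which proves (ii). ∎
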